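\documentclass[aps,amssymb,amsmath,prl,twocolumn]{revtex4-1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\stmt}[2]{\smallskip\noindent\textbf{#1.} \textit{#2}\smallskip}
\newcommand{\done}{\hfill$\square$\smallskip}

\begin{document}
\title{At large uniform in-degree, random wiring is asymptotically the hardest to ignite in stochastic quorum percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In simulations of stochastic quorum percolation, metric networks burst at lower noise than their randomized counterparts. We ask whether any wiring can do the opposite and hold off the burst. For networks in which every neuron has $K$ distinct inputs, we prove that asymptotically none can. As $K\to\infty$, uniformly in the quorum $2\le m\le K$, the largest spontaneous firing rate that any wiring tolerates is $1+o(1)$ times the mean-field value. Above it, every network of $N$ neurons bursts in a time $O(\log N)$. For fixed $m$ and $K\to\infty$, a clustering coefficient much larger than $K^{-1/m}$ at every neuron reduces the threshold to a vanishing fraction of the mean-field one. Exact optimality of random wiring is nevertheless false in general: for $K=m=3$, a network of twin neurons tolerates strictly more noise.
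\end{abstract}

\maketitle

Neuronal cultures turn the weak noise of their neurons into collective bursts, and the wiring decides where and how easily this happens~\cite{focus}. Orlandi and Casademunt~\cite{OC} described this process with stochastic quorum percolation (SQP), a dynamical version of quorum percolation~\cite{QP} driven by shot noise. They located the bursting transition of a random network by a mean-field equation, and found numerically that metric networks burst earlier than randomized networks with the same degrees. This raises a question about the whole space of wirings. Could a suitable pattern of shared inputs disperse the noise instead of focusing it? We show that, when all neurons have the same large number of inputs, no pattern improves on random wiring by more than a vanishing relative amount.

The rigorous work closest to ours concerns bootstrap percolation, where the seeds are drawn once and activation is permanent. Its threshold is known on random graphs~\cite{BP,JLTV}, and the constant we find at fixed quorum comes from the same saddle-node calculation. Upper bounds of the same order are known under assumptions of large girth or strong spectral expansion~\cite{CFKR}. Nucleation on metric graphs was discussed in Ref.~\cite{TE}, and metastability of a threshold dynamics on random regular graphs was proved in Ref.~\cite{CD}. Blume \textit{et al.}~\cite{Blume} asked which regular graph is least susceptible to a one-shot cascade, and found that the answer depends on the distribution of thresholds. Clustering can move cascade thresholds in either direction~\cite{HMG}, and trees need not be extremal for spin systems~\cite{Sly}. We know of no earlier asymptotically sharp bound on the SQP threshold that holds for arbitrary wiring.

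By a \emph{network} we mean a finite directed graph in which each node has exactly $K$ distinct inputs. Out-degrees are arbitrary, and $2\le m\le K$. A \emph{site} $v=(i,t)$ is a node at an integer time. Its inputs are the sites $(j,t-1)$ with $j\to i$. Sites with $t\ge1$ receive independent numbers of shots $\xi_v\sim\Poi(x)$, and $v$ is active when $\xi_v+k_v\ge m$, where $k_v$ counts its active inputs. Otherwise it is silent. A site with $k$ active inputs thus fires with probability
\begin{equation}
p_k={\cal P}(m-k,x)=\Pr[\Poi(x)\ge m-k],
\end{equation}
and $p_0$ is the spontaneous firing rate per time step. The dynamics is monotone in the shots and in the initial state. We start from the silent state, which is the slowest to burst, and write $a_v$ for the probability that $v$ is active. The bursting time is the time at which the absorbing, fully active state is reached.

The mean-field map of Ref.~\cite{OC} is
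\begin{equation}
F(\Phi)=\Pr[\Bin(K,\Phi)+\Poi(x)\ge m].
\end{equation}
Its bursting threshold $x^*$ is the infimum of the $x$ for which $F(\Phi)>\Phi$ on $[0,1)$. We say that a family of networks \emph{bursts} at noise $x$ if there are $C,c>0$ such that
\begin{equation}
1-a_{(i,t)}\le Ce^{-ct}
\end{equation}
for all its members, nodes and times. The constants may depend on $K$, $m$ and $x$. A member with $N$ nodes then has mean bursting time $O(\log N)$. Let $x_c$ be the infimum of the $x$ at which the family of \emph{all} networks bursts. This is the noise tolerated by the best possible wiring.

\stmt{Theorem 1}{(a) For $0<x<x^*$ there are networks with $N\to\infty$ nodes whose bursting time exceeds $e^{c\sqrt N}$ with probability tending to one, for some $c>0$. In particular $x^*\le x_c$. (b) As $K\to\infty$, uniformly in $2\le m\le K$,
\begin{equation}
p_0(x_c)/p_0(x^*)\to1,
\end{equation}
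and at both thresholds
\begin{equation}
K(p_1-p_0)=(1-1/m)^{m-1}+o(1).
\label{eq:branch}
\end{equation}}

The left side of eq.~\eqref{eq:branch} is the mean number of extra firings caused by one spike in a silent network. Its limiting value lies between $1/e$ and $1/2$.

For fixed $m$, the transition occurs on the scale
\begin{equation}
Kx^{m-1}=\beta,
\label{eq:scale}
\end{equation}
with $\beta$ of order one. On this scale the comparison with mean field holds neuron by neuron.

\stmt{Theorem 2}{Fix $m\ge2$, $\beta>0$ and $t\ge1$, and let $K\to\infty$ under eq.~\eqref{eq:scale}. Then $a_{(i,t)}\ge(1-o(1))F^t(0)$, uniformly over networks and nodes, where $F^t$ is the $t$-th iterate of $F$.}

Let $\gamma_i$ be the clustering coefficient of $i$, that is, the number of links among its inputs divided by $K(K-1)$.

\stmt{Theorem 3}{Fix $m\ge2$ and $\beta>0$, however small. There is $\Gamma$ such that, for large $K$, the family of networks with $\gamma_i\ge\Gamma K^{-1/m}$ for all $i$ bursts at the noise given by eq.~\eqref{eq:scale}.}

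\stmt{Theorem 4}{For $K=m=3$ we have $x^*<1.115\le x_c$.}

A first bound on $x_c$ comes from comparison with the voter model. If
\begin{equation}
d_k:=p_k-k/K>0\quad\text{for all }k<K,
\label{eq:voter}
\end{equation}
then $1-p_k\le(1-\delta)(1-k/K)$ for some $\delta>0$. So $\max_i(1-a_{(i,t)})$ contracts at each step, and all networks burst. However, eq.~\eqref{eq:voter} requires $Kp_1>1$, which is the avalanche line $x^\dagger$ of Ref.~\cite{OC}. At fixed $m$ this overestimates the critical firing rate by the asymptotic factor $(1-1/m)^{-m}$.

Positive correlation between inputs does not close this gap. Take $K$ independent inputs, and replace each by the event that either it or some $m$ of the $K$ are active. Near the transition this raises all input rates by a constant factor, yet the output is unchanged. (See Refs.~\cite{Gladkov,Williams} for related phenomena concerning increasing events.) We therefore work with the sets of shots that cause a firing. We use spread measures~\cite{Talagrand,ALWZ,FKNP} and planting~\cite{MNSZ}. These tools lose constant factors, and we recover the sharp constant from a uniqueness property of the quorum rule.

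We begin with fixed $m$ and $\beta$. Until the proof of Theorem~3 is complete, constants may depend on $m$, $\beta$ and a fixed time horizon $L$, but not on $K$ or on the network. Expanding $F$ gives $F^t(0)\sim\varphi_tx^m$, where
\begin{equation}
\varphi_0=0,\qquad \varphi_{t+1}=(1+\beta\varphi_t)^m/m!.
\label{eq:phi}
\end{equation}

A \emph{configuration} is a multiset of shots on the sites with $1\le t\le L$. We write $Q\le R$ for inclusion and $|Q|$ for the number of shots. Put $s=2m^L$. An increasing set $B$ of configurations is \emph{narrow} if each of its members contains a member with at most $s$ shots. By induction, an active site is already activated by at most $m^L$ of the shots, so the event that it is active is narrow.

\stmt{Lemma 1}{Let a random configuration $R$ and an event $G$ be jointly independent of $\xi$, and suppose that
\begin{equation}
\Pr(G,\,R\ge Q)\le Dx^{|Q|-j}\quad\text{for all }Q.
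\label{eq:spread}
\end{equation}
Then $\Pr(G,\,\xi+R\in B)\le2^ss!\,Dx^{-j}\Pr(\xi\in B)$ for every narrow $B$.}

\textit{Proof.} If $\xi+R\in B$, there is a minimal $Q\le R$ with $\eta=\xi+Q\in B$. Given $\eta$, fix $\eta_0\le\eta$ in $B$ with $|\eta_0|\le s$. Minimality forces $\eta=\eta_0$ on the support of $Q$. Hence there are at most $2^s$ possible $Q$ for each $\eta$, and the Poisson weights give $x^{|Q|}\Pr(\xi=\eta-Q)\le s!\Pr(\xi=\eta)$. Sum over $\eta$ and $Q$ using eq.~\eqref{eq:spread}.\done

A \emph{history} $H$ of a site $v$ consists of $m$ \emph{units}. Some number $j$ of them are distinct inputs of $v$, each with a history of its own, and the other $m-j$ are shots at $v$. Sites at time $0$ have no history. Thus $H$ is a tree whose vertices are placed at sites. Let $R(H)$ be the sum of its shots. Every configuration containing $R(H)$ activates $v$.

Give $H$ the weight $w(H)=\prod x^r/r!$, with one factor for each vertex, where $r$ is the number of shots of that vertex. The total weight of the histories of a site at time $t$ satisfies $W_0=0$ and
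\begin{equation}
W_t=\sum_{j=0}^m\binom KjW_{t-1}^j\frac{x^{m-j}}{(m-j)!}\sim\varphi_tx^m,
\end{equation}
whatever the wiring. To draw $H$ with probability $w(H)/W_t$, one picks $j$, then a uniform set of $j$ inputs, and then their histories independently. Let $R_v=R(H)$ for this random history.

Let $R_v^-$ be $R_v$ with one shot deleted, as follows. Pick one of the $m$ units uniformly. If it is a shot, delete it, and otherwise repeat inside that unit. Each shot is deleted with probability at least $m^{-L}$.

Consider random configurations of at most $m^L$ shots, one for each site at a given time in each network. We say that they have \emph{order} $j$ if for all $M,\varepsilon>0$ there is $D$ with the following property. For large $K$ and every site with $a_v\le Mx^m$, eq.~\eqref{eq:spread} holds for some event $G$ of probability at least $1-\varepsilon$. The empty configuration has order $0$, and a single shot has order $1$. Orders add under independent sums, since $Q$ can be split in only boundedly many ways. They are preserved by conditioning on an event of probability at least $1/2$.

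\stmt{Lemma 2}{At each time $1\le t\le L$, the configurations $R_v^-$ have order $m-1$.}

\textit{Proof.} For $t=1$, $R_v^-$ consists of $m-1$ shots. Let $t\ge2$, assume the claim at time $t-1$, and let $a_v\le Mx^m$. Choose an input $u$ of $v$ uniformly, and put $U=R_u$ and $U^-=R_u^-$. We first show that $U^-$ has order $0$. Constants may now depend also on $M$ and $\varepsilon$.

Let $B_u$ be the event $\xi_u+k_u\ge m-1$, and let $Y$ count the inputs of $v$ for which it holds. The configuration $R_u^-$ always lies in $B_u$. Since $Kp_1\to\beta/(m-1)!$, we have $p_k\ge ck/K$ for all $k$, and so $a_v\ge cK^{-1}\sum_ua_u$. By Markov's inequality, all but a fraction $\varepsilon$ of the inputs have $a_u\le Mx^m/(c\varepsilon)$. Let $B$ be any increasing event generated by configurations of at most $m^L$ shots, so that $B\cap B_u$ is narrow. The induction hypothesis and Lemma~1 give
\begin{align}
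\Pr(U^-\in B)&\le2\varepsilon+\frac{C}{Kx^{m-1}}\sum_u\Pr(\xi\in B\cap B_u)\nonumber\\
&=2\varepsilon+C\beta^{-1}\,\E[Y;\xi\in B].
\label{eq:Y}
\end{align}

We control large values of $Y$ by adding an independent copy $\xi'$ of the noise. Given $\xi+\xi'$, each shot belongs to $\xi$ independently with probability $1/2$. So $\xi+\xi'$ activates $v$ with probability at most $2^sa_v$. On the other hand, it does activate $v$ whenever $m$ of the $Y$ inputs receive a shot from $\xi'$. Given $\xi$ with $Y\ge m$, this has probability at least $c\min(xY,1)^m$. Therefore
\[
\E[\min(Y,1/x)^m;\,Y\ge m]\le C.
\]
Let $\lambda\ge m$, and split the range of $Y$ at $\lambda$ and $1/x$. Using $Y\le K$ and $Kx^m=\beta x$, we get
\begin{equation}
\E[Y;\xi\in B]\le\lambda\Pr(\xi\in B)+C/\lambda+Cx.
\label{eq:UI}
\end{equation}

Call $Q$ \emph{heavy} if $\Pr(U^-\ge Q)>Dx^{|Q|}$, and let $B$ be the event of containing a heavy configuration. Then
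\[
\Pr(\xi\in B)\le\sum_{Q\text{ heavy}}x^{|Q|}\le\frac1D\sum_Q\Pr(U^-\ge Q)\le\frac{2^s}D.
\]
Taking $\lambda$, then $D$, then $K$ large in eqs.~\eqref{eq:Y} and \eqref{eq:UI} gives $\Pr(U^-\in B)\le3\varepsilon$. With $G=\{U^-\notin B\}$, eq.~\eqref{eq:spread} holds for $U^-$ with $j=0$.

If $U\ge Q$ and $Q$ is not empty, then $U^-$ contains $Q$ less one of its shots. Hence $U$ has order $1$. Finally, condition on the number of inputs used at the root of the history of $v$, and on whether the damaged unit is a shot. Then $R_v^-$ is a sum of independent pieces, $m-1$ of order $1$ and one of order $0$, conditioned on the chosen inputs being distinct. That event has probability $1-O(1/K)$.\done

\textit{Proof of Theorem 2.} Take $L=t$. We may assume $a_v\le\varphi_tx^m$. By Lemmas~1 and 2, for every $\varepsilon>0$,
\[
\Pr(\xi+R_v^-\text{ activates }v)\le\varepsilon+C_\varepsilon x^{1-m}a_v=\varepsilon+o(1).
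\]
Call $H$ \emph{essential} in a configuration $\eta$ if its vertices lie at distinct sites, $R(H)\le\eta$, and removing from $\eta$ any one shot of $R(H)$ silences $v$. Two given vertices of a random history share a site with probability at most $1/K$. So a random $H$ is essential in $\xi+R(H)$ with probability $1-o(1)$.

We claim that at most one history of $v$ is essential in any $\eta$. Suppose that $H\ne H'$ both are. Following them from the root, we reach a site $z$ where they use different sets of inputs. Say that $H'$ uses $u$ and $H$ does not. Write $H_z$ and $H'_u$ for the corresponding sub-histories.

Remove from $\eta$ one shot of $R(H_z)$. Then $m-1$ units of $H_z$ survive, as do all the shots of $H$ outside $H_z$. If $u$ stayed active, so would $z$ and $v$. Hence $R(H'_u)$ uses all the shots of $\eta$ at the site of the removed shot. It follows that $R(H_z)\le R(H'_u)$, and so $|R(H_z)|<|R(H'_z)|$. It also follows that $H_z$ has no shot at $z$. Thus $H_z$ uses $m$ inputs of $z$, one of which is not used by $H'$. Exchanging $H$ and $H'$ now gives the opposite strict inequality, which proves the claim.

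If the vertices of $H$ lie at distinct sites and $\eta$ vanishes there, then $\Pr(\xi=\eta+R(H))=w(H)\Pr(\xi=\eta)$. The noise vanishes on these sites with probability $1-O(x)$. Therefore
\[
a_v\ge\sum_H\Pr(H\text{ essential in }\xi)\ge(1-o(1))W_t,
\]
which is the theorem.\done

Theorem~2 concerns bounded times and rates of order $x^m$. A network might still extinguish its local outbreaks as fast as they form. The next lemma excludes this. The reason is that a neuron which absorbs an active input without firing has its own quorum lowered, so activity cannot be removed quickly without creating more.

\stmt{Lemma 3}{Fix $m$ and $\beta$. There is $C_0=C_0(m,\beta)$ such that, for every $L$ and all large $K$, the family of networks with $a_{(i,L)}\ge C_0Lx^m$ for all $i$ bursts.}

\textit{Proof.} Fix a site $v_T$ at time $T$. Walk backwards by choosing $v_{t-1}$ uniformly among the inputs of $v_t$, independently of the noise. Put
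\begin{align*}
b_t&=\Pr(v_t\text{ silent}),\\
f_t&=\Pr(v_{t-1}\text{ silent},\,v_t\text{ active}),\\
r_t&=\Pr(v_{t-1}\text{ active},\,v_t\text{ silent}).
\end{align*}
Then $b_t-b_{t-1}=r_t-f_t$. We claim that for $1\le t<T$
\begin{equation}
r_t\le\tfrac12(\epsilon b_t+f_{t+1}),\qquad\epsilon=C_1(m,\beta)\,x^m.
\label{eq:release}
\end{equation}

Condition on $v_{t+1}$ and on the state at time $t-1$, and let $r,b,f$ be the conditional values of $r_t,b_t,f_{t+1}$. The inputs $u$ of $v_{t+1}$ now fire independently, with probabilities $p_{k_u}$. Let $n$ of them have $1\le k_u<m$. Then $r\le mn/K^2$ and, since $p_{m-1}\le1/2$, also $b\ge n/(2K)$.

If at least $m$ inputs have $k_u\ge m$, then $f=b\ge2r$. Otherwise $b\ge1/4$, and we distinguish two cases, with $A$ a large constant. If $n<AKx$, then $r\le4mA\beta^{-1}x^mb$. If $n\ge AKx$, then $n\ge A\beta\ge2m$ and $f\ge b\Pr[\Bin(n-1,p_1)\ge m]$. The term with exactly $m$ successes gives
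\begin{equation}
\Pr[\Bin(n-1,p_1)\ge m]\ge c\,[(n-m)_+/K]^m
\label{eq:bin}
\end{equation}
for $1\le n\le K$. Hence $f\ge c'A^{m-1}\beta n/K^2\ge2r$ when $A$ is large. Averaging proves eq.~\eqref{eq:release}.

Next, given the walk, consider the event that $v_{t+L}$ is activated by the shots after time $t$ alone. It has probability at least $C_0Lx^m$ and is independent of the state of $v_t$. If it occurs and $v_t$ is silent, the walk passes from a silent site to an active one in between. With $C_0=8C_1$ this gives
\begin{equation}
f_{t+1}+\dots+f_{t+L}\ge8L\epsilon\,b_t.
\label{eq:kill}
\end{equation}

Let $V_t=b_t-f_{t+1}/2$, which lies in $[b_t/2,b_t]$. By eq.~\eqref{eq:release}, $(1-\epsilon)V_t\le V_{t-1}-f_t/2$. Take $K$ so large that $L\epsilon<1/2$, iterate $L$ times and use eq.~\eqref{eq:kill}. We obtain $(1-L\epsilon)V_{t+L}\le(1-2L\epsilon)V_t$, and hence $V_{t+L}\le(1-L\epsilon)V_t$ for $t+L<T$. Finally, $r_T\le mb_T/K\le b_T/2$, so $b_T\le2b_{T-1}\le4V_{T-1}\le Ce^{-\epsilon T}$.\done

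\textit{Proof of Theorem 1(b) for fixed $m$.} Put
\[
\beta^*=(m-1)!\,(1-1/m)^{m-1}.
\]
The minimum over $\varphi>0$ of $(1+\beta\varphi)^m/(m!\,\varphi)$ is $\beta/\beta^*$. If $\beta<\beta^*$, then $F(\varphi x^m)<\varphi x^m$ at the minimizer for large $K$, so $x\le x^*$. If $\beta>\beta^*$, then $\varphi_t$ grows at least exponentially, and $\varphi_L>C_0L$ for some $L$. Theorem~2 and Lemma~3 then give $x\ge x_c$ for large $K$. Part (a), proved independently below, gives $x^*\le x_c$. Both thresholds are therefore asymptotic to $(\beta^*/K)^{1/(m-1)}$, which implies the two assertions.\done

\textit{Proof of Theorem 3.} Suppose that the input $j$ of $i$ projects onto $n_j$ inputs of $i$. The average of the $n_j$ is $\gamma_i(K-1)$. The events that $j$ is the only input of $i$ active at time $1$ are disjoint, and each has probability at least $p_0/2$. On such an event, the $n_j$ targets fire independently at time $2$ with probability at least $p_1$. By eq.~\eqref{eq:bin} and convexity,
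\[
a_{(i,3)}\ge c\,p_0\sum_j\Big[\frac{(n_j-m)_+}K\Big]^m\ge c'K\gamma_i^mx^m\ge c'\Gamma^mx^m.
\]
Apply Lemma~3 with $L=3$ and $\Gamma$ large.\done

We turn to large quorum. Here the independence of the inputs given the previous time step is enough.

\textit{Proof of Theorem 1(b) for $m\to\infty$.} Write $\pi_j(x)=e^{-x}x^j/j!$, with $\pi_j=0$ for $j<0$. Let $\bar x<m-1$ solve $K\pi_{m-1}(\bar x)=1$, and put
\[
\Delta=m-1-\bar x,\qquad\kappa=\Delta/\bar x,\qquad x=\bar x+\theta/\kappa.
\]
Since $K\ge m$, Stirling's formula shows that $\bar x$ exists and that $\Delta/\sqrt m\to\infty$. Note that $1+1/\kappa=(m-1)/\Delta=o(\sqrt m)$. We have
\[
K\pi_{m-1}(x)=(1+\theta/\Delta)^{m-1}e^{-\theta/\kappa}.
\]
This is at most $e^\theta$ and tends to $e^\theta$. As $dp_0/dx=\pi_{m-1}(x)$, dominated convergence gives $K\kappa p_0\to e^\theta$, locally uniformly in $\theta$. Moreover
\[
p_{k+1}-p_k=\pi_{m-1-k}(x)=\pi_{m-1}(x)\prod_{j=0}^{k-1}\frac{m-1-j}x.
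\]
For $k=O(1+1/\kappa)$ the product is $(1+\kappa)^ke^{O(m/\Delta^2)}$. Uniformly in this range,
\begin{equation}
K(p_{k+1}-p_k)\sim K\kappa p_k\sim e^\theta(1+\kappa)^k.
\label{eq:geom}
\end{equation}
It suffices to show that both thresholds have $\theta\to-1$.

Let $\theta<-1$ and $\Phi=1/(K\kappa)$, which tends to $0$. The variable $\Bin(K,\Phi)$ is stochastically smaller than a Poisson variable of mean $-K\ln(1-\Phi)\sim1/\kappa$. Thus $F(\Phi)\le(e^{\theta+1}+o(1))\Phi<\Phi$, and $x\le x^*$.

Now let $-1<\theta<0$. We show that all networks burst. The increments of $d_k$ are unimodal in $k$, and $d_K=0$. Consequently
\begin{equation}
0<d_J<d_{J+1}\ \Longrightarrow\ d_k>0\ \text{ for }J\le k<K.
\label{eq:shape}
\end{equation}
Passing to a subsequence, either $\kappa\to0$ or $\kappa\ge\kappa_0>0$.

If $\kappa\to0$, take $J=\lceil2/\kappa\rceil$. For $k\le J$, eq.~\eqref{eq:geom} gives $K\kappa d_k=e^{\theta+\kappa k}-\kappa k+o(1)\ge1+\theta+o(1)$. It also gives $d_{J+1}>d_J$. So eq.~\eqref{eq:voter} holds and we are done.

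If $\kappa\ge\kappa_0$, fix $\lambda\in(1/e,e^\theta)$. Choose $k_0$ such that $\lambda(1+\kappa)^j\ge3\kappa j$ for all $j\ge k_0$ and $\kappa\ge\kappa_0$. For a sufficiently large even constant $J\ge k_0$,
\begin{equation}
\sum_{j=0}^J\big[\lambda(1+\kappa)^j-\kappa j\big]\frac{y^j}{j!}>0\quad\text{for all }y\ge0.
\label{eq:poly}
\end{equation}
Indeed, for $y\ge2k_0$ the numbers $jy^j/j!$ at least double at each step up to $j=k_0$, so that term outweighs all the negative ones. For $y\le2k_0$ the sum is at least $\lambda e_{J/2}(y)e_{J/2}(\kappa y)-\kappa ye^y$, where $e_n$ is the exponential series truncated at degree $n$. As $n\to\infty$, $e_n(y)e^{-y}\to1$ uniformly on this range, and $\inf_{u>0}e_n(u)/u\to e$. Since $\lambda e>1$, eq.~\eqref{eq:poly} follows.

We also take $J$ large enough that $\lambda(1+\kappa_0)^J>1$. Then eq.~\eqref{eq:shape} applies, by eq.~\eqref{eq:geom}. Put $\tau=p_J$. From $1/K\le[e\bar x/(m-1)]^{m-1}$ we get $1+\kappa=K^{o(1)}$, and hence $J\tau/K=o(p_0)$.

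We use the Lyapunov function
\[
\chi(q)=1-q+2(\tau-q)_+.
\]
Let $X_1,\dots,X_K$ be independent Bernoulli variables whose means $q_i$ are not all $1$. Put $k=\sum X_i$ and $y_0=\sum\min(q_i,\tau)$. Then
\begin{gather}
\frac1K\sum_i\chi(q_i)-\E\chi(p_k)=\E g(k),\label{eq:drift}\\
g(j)=d_j+2\min(p_j,\tau)-2y_0/K.\nonumber
\end{gather}
We claim that this is positive. For $j\ge J$ we have $g(j)\ge d_j\ge0$, and $d_j>0$ unless $j=K$. It is therefore enough to show that $\E[g(k)\mid k\le J+1]>0$ whenever the conditioning is possible.

The function $g$ increases on $\{0,\dots,J+1\}$, by eq.~\eqref{eq:geom}, $3\lambda>1$ and $d_{J+1}>d_J$. Put $y=(y_0-J\tau)_+$. For $j\le J$,
\begin{align*}
(j+1)\Pr(k=j+1)&=\sum_iq_i\Pr(k-X_i=j)\\
&\ge\sum_i\min(q_i,\tau)\Pr(k=j,X_i=0)\\
&\ge y\Pr(k=j).
\end{align*}
So the conditional law of $k$ stochastically dominates the law on $\{0,\dots,J+1\}$ with weights $y^j/j!$. Using $y_0\le y+J\tau$ and shifting the index in the terms that contain $y/K$, we find
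\begin{multline*}
\sum_{j=0}^{J+1}g(j)\frac{y^j}{j!}\ge\sum_{j=0}^J\Big(3d_j-\frac{2J\tau}K\Big)\frac{y^j}{j!}\\
+\Big(p_{J+1}-\frac{3(J+1)}K\Big)\frac{y^{J+1}}{(J+1)!}.
\end{multline*}
By eq.~\eqref{eq:geom}, the last term is nonnegative, and the sum before it is at least $3/(K\kappa)$ times the sum in eq.~\eqref{eq:poly}. This proves the claim.

Now condition on the state two steps before a site $v$. Its inputs $u$ are independent, with means $p_{k_u}$. These means take finitely many values, and both terms on the left of eq.~\eqref{eq:drift} vanish when all the means are $1$. Thus for some $\delta>0$ independent of the network,
\[
\E\chi(p_{k_v})\le(1-\delta)\max_u\E\chi(p_{k_u}).
\]
Since $1-a_v\le\E\chi(p_{k_v})$, all networks burst.

Every sequence of pairs $(K,m)$ with $K\to\infty$ has a subsequence on which $m$ is constant or tends to infinity. This gives the uniformity in Theorem~1(b).\done

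\textit{Proof of Theorem 1(a).} For $0<x<x^*$, the lowest fixed point $\Phi_-$ of $F$ lies in $(0,1)$ and increases with $x$. It is therefore differentiable at almost every $x$, and there $(1-F'(\Phi_-))\,d\Phi_-/dx=\partial_xF>0$. After raising $x$ slightly we may assume $F'(\Phi_-)<1$. Choose a closed interval $I\subset(0,1)$ centered at $\Phi_-$ on which $F'<\rho<1$. Then $F$ maps $I$ into its interior.

Arrange $2n$ layers of $n$ nodes in a ring. Each node independently picks a uniform set of $K$ inputs in the preceding layer. At time $t$, watch only layer $t$ modulo $2n$. Let copy $j$ be the process with all shots up to time $jn$ erased.

Between times $jn$ and $(j+2)n$, copies $j$ and $j+1$ meet the wiring of each layer at most once. We average over the wiring. Given the past of the two copies, the nodes of the next watched layer are then independent. In a copy with current activity $\Phi$, each fires with probability $F_n(\Phi)$. Here $F_n$ is the hypergeometric version of $F$, a polynomial whose coefficients tend to those of $F$.

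By Hoeffding's inequality, both copies enter $I$ within a bounded number of steps of their starts and stay there until time $(j+2)n$, except with probability $e^{-cn}$. The copies are ordered, and while both are in $I$ their expected difference contracts by a factor $\rho$ per step. So they also coincide at time $(j+2)n$, except with probability $e^{-c'n}$ in total.

With probability tending to one this holds for all $j\le e^{c'n/2}$. By induction, the true process then agrees with copy $j$ on the watched layer from time $(j+1)n$ onward. Its activity there remains in $I$ beyond time $e^{c'n/2}$. Since $N=2n^2$, some realization of the wiring has the stated property.\done

It remains to see that correlations can help at small degree. When $m=K$, a single silent input can keep a neuron silent, and shared inputs make silence arrive in pairs.

\textit{Proof of Theorem 4.} Let $x=1.115$. A node with $j$ silent inputs is silent with probability $h_j=\Pr[\Poi(x)<j]$. Writing $u=1-\Phi$,
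\[
\frac{1-F(1-u)}{u}=e^{-x}\Big[3+3(x-1)u+\Big(1-2x+\frac{x^2}2\Big)u^2\Big].
\]
The maximum of the bracket is $3.0489\ldots$, while $e^x=3.0495\ldots$. Hence $x^*<1.115$.

Place a pair of nodes at each vertex of a binary tree of depth $T$. Both nodes of a pair have the same three inputs: the two nodes of one child pair and one node of the other. The inputs of the leaves are arbitrary, since they do not affect the root up to time $T$. For $t\le T$, let $b_t$ be the probability that a root node is silent, and let $A_j(t)$ be the probability that it has exactly $j$ silent inputs. These do not depend on $T$. The two child pairs are independent, so the vector $A=(A_1,A_2)^{\mathsf T}$ satisfies
\begin{gather*}
A(t+1)\ge(1-2b_t)\,\mathsf MA(t),\\
\mathsf M=\begin{pmatrix}3h_1-2h_1^2&3h_2-2h_2^2\\h_1^2&h_2^2\end{pmatrix}.
\end{gather*}
In the first row, $2h_j(1-h_j)$ accounts for one silent twin and $h_j$ for a silent third input. With $h_1=0.327915\ldots$ and $h_2=0.693540\ldots$,
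\[
\det(1-\mathsf M)=0.12005\ldots-0.12028\ldots<0.
\]
So the positive matrix $\mathsf M$ has an eigenvalue above $1$. The vector $A(t)$ is positive for $t\ge2$. If $b_t$ tended to $0$, then $A(t)$ would be unbounded, which is impossible. This family of networks therefore does not burst.\done

These results give the mean-field line of SQP a meaning beyond random graphs. At large uniform in-degree it is, asymptotically, the outer limit of the quiet phase over all wirings. By monotonicity, the upper bound also covers networks in which every neuron has at least $K$ inputs. Within the model, a substantially higher tolerance to noise thus requires fewer inputs, a larger quorum or an added mechanism such as inhibition or synaptic depression. The same limit applies to any contagion that follows the quorum rule with Poisson background exposure.

Some questions remain. We give no rate of convergence, and so no numerical bound at values such as $K=150$ and $m=15$. We do not identify the best wiring for a broad distribution of in-degrees. Finally, the twin network has $m=K$ and unequal out-degrees, and we do not know whether $x_c>x^*$ can occur with $m<K$.

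\end{document}
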